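# Error Exponents for Classifying Heavy-Tailed Renewal Processes from a Few Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point process data are often stored as bin counts, but the known error bounds for classifying heavy-tailed renewal processes assume that every event time is recorded. We determine how far the record can be reduced. For tail indices $\rho_1\ge\rho_2$, no classifier that reads the counting process $K$ times, even adaptively, has an error exponent above $\rho_1(1-r^K)$, where $r=\min\{1,\rho_2\}/\rho_1$. This exponent is attained when the lighter-tailed class has the higher event rate. When that class has the lower rate, the loss is of order $1/K$ under mild further conditions. For a common power tail of index $\rho>1$ and distinct rates, $\log_\rho\ln T+O(1)$ counts are necessary and sufficient to reach the order of the Bhattacharyya bound.

## 1. Introduction

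Spike trains and other event streams are routinely reduced to counts in time bins. A sensor with little memory or bandwidth may report nothing else. It is therefore useful to know how many counts a classifier needs, and when they should be taken.

The existing error analysis assumes a full record on $(0,T]$. Rong and Solo [1] found the Laplace transform of the Bhattacharyya bound (BB) for renewal processes, and later showed that the BB decays exponentially for light-tailed inter-event times (IETs) [2]. Pawlak et al. [3] bounded the Bayes risk for processes with deterministic intensities. The closest work is [4], where Rong and Solo show that for regularly varying IETs the BB decays with exponent $(\rho_1+\rho_2)/2$. They also note a lower bound on the error whose order is the square of the BB. Bin selection has been studied for rate estimation [5], but we know of no error exponents for classifying heavy-tailed renewal processes from counts.

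Here we ask whether the guarantee of [4] survives when only $K$ counts are kept. We prove lower bounds for every adaptive choice of reading times, and we construct classifiers on fixed grids that match them. The answer depends on the order of the two mean IETs, which plays no part in the exponent of the BB. Among Pareto examples with the same BB exponent, two counts beat the BB in one, while in another no fixed number of counts makes the error tend to zero.

Two earlier ideas are related to ours. Grids that equalize the losses of successive stages, and the resulting $\ln\ln T$ stages, are familiar from batched bandits [6], where lower bounds for adaptive grids are also known [7]. Rare events caused by big jumps at many scales occur in the persistence problem of Bhattacharya, Palmowski and Zwart [8]. There a single random walk is constrained at every step. Here an observer chooses a few checkpoints, and two different laws must produce the same observations at all of them.

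Section 2 defines count classifiers and Section 3 recalls the full-record bound. Section 4 states the main theorems, and Section 5 applies them to Pareto IETs. Section 6 concludes. All proofs are in the Appendix.

## 2. Classification of Renewal Processes from Counts

### 2.1 Renewal Processes

Let $X_1,X_2,\dots$ be independent, identically distributed positive IETs. The event times are $T_n=X_1+\dots+X_n$, with $T_0=0$. The counting process is $N_t=\max\{n:T_n\le t\}$, so $N_t\ge n$ if and only if $T_n\le t$.

Class $k\in\{1,2\}$ has prior $\pi_k>0$, IET density $p_k$, survivor function $S_k$ and mean IET $\mu_k\in(0,\infty]$. The two IET laws are known and distinct. We write $\Pr_k$ for probability under class $k$. We use the tail assumption of [4].

**Assumption A1.** *Regular variation.* For $k=1,2$, $S_k(x)\sim x^{-\rho_k}L_k(x)$ as $x\to\infty$, with $\rho_k>0$ and $L_k$ slowly varying.

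By standard properties of regular variation [9], A1 gives

$$S_k(x)=x^{-\rho_k+o(1)},\qquad S_k(x)-S_k(2x)\sim(1-2^{-\rho_k})S_k(x).\tag{2.1}$$

We label the classes so that $\rho_1\ge\rho_2$, and so that $\mu_1\le\mu_2$ if $\rho_1=\rho_2$. We write $f\asymp g$ if $f/g$ is eventually bounded above and below by positive constants.

### 2.2 Count Classifiers and Their Error

**Definition 1.** A *$K$-count classifier* reads $N_{t_1},\dots,N_{t_K}$ at times $0\le t_1\le\dots\le t_K\le T$ and then outputs a label. Each $t_j$ may depend on the earlier readings. If none does, the classifier has a *fixed grid*.

The readings are equivalent to the counts in the bins $(t_{j-1},t_j]$, with $t_0=0$. Let $P_K(T)$ be the infimum of the error probability over all $K$-count classifiers. A randomized classifier is a mixture of deterministic ones, so we consider only the latter.

**Definition 2.** The *error exponents* $\underline E_K$ and $\overline E_K$ are the lower and upper limits of $-\ln P_K(T)/\ln T$ as $T\to\infty$. When they agree we write $E_K$.

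## 3. The Full-Record Bhattacharyya Bound

Let $P_e(T)$ be the Bayes error from the full record. Let $B(T)$ be the Bhattacharyya coefficient of the two laws of that record, so that $P_e(T)\le\sqrt{\pi_1\pi_2}\,B(T)$. Our benchmark is the following result.

**Theorem 1** (Rong and Solo [4]). *Under A1, with $\rho=(\rho_1+\rho_2)/2$ and $c_{12}=\int_0^\infty\sqrt{p_1p_2}\,dx$,*

$$B(T)\sim\frac{T^{-\rho}\sqrt{L_1(T)L_2(T)}}{1-c_{12}}.$$

A record with no events has probability $S_k(T)$ under class $k$. Hence

$$P_K(T)\ge P_e(T)\ge\min_k\pi_kS_k(T).\tag{3.1}$$

So no classifier has an exponent above $\rho_1$. If $S_1\asymp S_2$, then $B(T)$ is the true order of $P_e(T)$.

## 4. Asymptotic Error of Count Classifiers

The first theorem gives a limit that holds for every pair of classes.

**Theorem 2.** *Assume A1 and put $r=\min\{1,\rho_2\}/\rho_1$. For every $K\ge1$,*

$$\overline E_K\le\rho_1(1-r^K).\tag{4.1}$$

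*If $\mu_1<\mu_2$ or $\mu_2=\infty$, then $E_K=\rho_1(1-r^K)$, and the exponent is the same when only fixed grids are allowed.*

In the equality case, $K$ counts give a larger exponent than the full-record BB exactly when

$$r^K<\frac{\rho_1-\rho_2}{2\rho_1}.\tag{4.2}$$

When $\rho_1=\rho_2$, no fixed $K$ reaches the BB exponent. The next theorem says how fast $K$ must then grow.

**Theorem 3.** *Assume A1, $S_1(x)\asymp S_2(x)\asymp x^{-\rho}$ with $\rho>1$, and $\mu_1\ne\mu_2$.*

*(a) For each $K$, $P_K(T)\asymp T^{-\rho+\rho^{1-K}}$. The lower bound holds uniformly in $K$.*

*(b) $P_{K(T)}(T)=O(B(T))$ if and only if $K(T)-\log_\rho\ln T$ is bounded below as $T\to\infty$. Fixed grids suffice.*

Bins of equal width do far worse. One needs order $T$ of them to reach $O(B(T))$, as the remark after Result 1 shows.

The best grid has an informal explanation. One long IET spoils the reading at time $t$ with probability about $t^{1-\rho}$. A classifier is defeated if its first $j-1$ readings are spoiled and an IET that starts in bin $j$ lasts beyond $T$. This has probability about $(t_1\cdots t_{j-1})^{1-\rho}\,t_jT^{-\rho}$. The grid $t_j=t_{j-1}^\rho$ makes all these probabilities equal to $t_1T^{-\rho}$.

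For the other orderings of the means, the bound (4.1) can be far from attainable. To prove this we use a local condition.

**Assumption A2.** *Power-law densities.* For $k=1,2$, $p_k(x)=x^{-\rho_k-1+o(1)}$ as $x\to\infty$.

A2 follows from A1 if the densities are eventually monotone [9, Theorem 1.7.2].

**Theorem 4.** *Assume A1 and A2.*

*(a) If $\rho_1>\rho_2>1$ and $\mu_1>\mu_2$, there is $C<\infty$ such that for all $K\ge1$,*

$$\rho_1-\frac CK\;\le\;\underline E_K\;\le\;\overline E_K\;\le\;\rho_1-\frac{\rho_1-\rho_2}{(\rho_2+1)K+1}.$$

*(b) If $\rho_2>2$ and $\mu_1=\mu_2$, there is $c>0$ such that $P_K(T)\ge c^K$ for all $K\ge1$ and $T>0$.*

In part (a), the heavier-tailed class has the higher event rate, and one long IET lets it imitate a typical count of the other class. The loss then falls like $1/K$ rather than geometrically.

## 5. Analytical Studies

We apply the theorems to Pareto IETs, $S_k(x)=(\sigma_k/x)^{\rho_k}$ for $x\ge\sigma_k$. Both A1 and A2 hold.

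### 5.1 Pareto Example with an Infinite Mean

The simulations in [4] use five pairs of tail indices. In our labeling all have $\mu_2=\infty$, so Theorem 2 gives the exact exponents for every choice of scales.

| $(\rho_1,\rho_2)$ | BB exponent $\rho$ | $E_1$ | $E_2$ | $E_3$ | least $K$ with $E_K>\rho$ |
|---|---|---|---|---|---|
| $(2,1)$ | 1.5 | 1 | 1.5 | 1.75 | 3 |
| $(\sqrt2,1)$ | 1.207 | 0.414 | 0.707 | 0.914 | 6 |
| $(1,1)$ | 1 | 0 | 0 | 0 | none |
| $(1,1/\sqrt2)$ | 0.854 | 0.293 | 0.5 | 0.646 | 6 |
| $(1,1/2)$ | 0.75 | 0.5 | 0.75 | 0.875 | 3 |

### 5.2 Pareto Example with Finite Means

Take $\rho_1=4$, $\rho_2=3$ and $\sigma_1=9$. Then $\mu_1=12$ and $\mu_2=3\sigma_2/2$. The BB exponent is $3.5$ for every $\sigma_2$, but count classifiers have three regimes.

- If $\sigma_2>8$, then $E_K=4-4^{1-K}$. Two counts beat the BB, and six bring the exponent within $10^{-3}$ of $4$.
- If $\sigma_2=8$, the error stays bounded away from zero for every fixed $K$.
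- If $\sigma_2<8$, the exponent again tends to $4$, but coming within $10^{-3}$ of it takes at least $250$ counts.

## 6. Conclusions

We have found how far the data behind the asymptotic Bhattacharyya bound can be reduced. With distinct tail indices, a few well-placed counts often give a better exponent than the bound. With a common power tail of index $\rho>1$ and distinct means, reaching the order of the bound takes $\log_\rho\ln T+O(1)$ counts, and adaptivity does not reduce this.

We have not found the best constant in Theorem 4(a). Our matching results also leave out equal finite means with $\rho_2\le2$, and the case $\mu_1>\mu_2$ with $\rho_2=1$. The bound (4.1) still holds in both cases.

## Appendix. Proofs of the Main Theorems

Steps 1–3 prove Theorems 2 and 3(a). Step 4 proves Theorem 3(b), and Steps 5–6 prove Theorem 4. The positive constants $c,C$ may change from line to line and never depend on $T$.

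### Step 1: The adaptive lower bound

**Result 1.** *Suppose $0<\gamma<\alpha$, $c_0>0$ and $x_0\ge1$ are such that, for $k=1,2$ and $x\ge x_0$,*

$$S_k(x)-S_k(2x)\ge c_0x^{-\alpha},\qquad\int_0^xS_k(u)\,du\le x^{1-\gamma}/c_0.\tag{A.1}$$

*Then $P_K(T)\ge c\,T^{-\alpha(1-(\gamma/\alpha)^K)}$ for all $K\ge1$ and $T\ge x_0$, with $c$ independent of $K$.*

*Proof.* Markov's inequality applied to $\sum_{i\le l}\min\{X_i,x\}$ gives

$$\Pr\nolimits_k[T_l\le x]\ge\tfrac12\qquad\text{for }x\ge x_0,\ \ 0\le l\le c_0x^\gamma/2.\tag{A.2}$$

Fix a classifier. A *transcript* is a nondecreasing sequence of readings $h=(n_1,\dots,n_j)$, with $0\le j\le K$. It determines the times $t_1,\dots,t_j$. We set $n_0=t_0=0$. Define

$$R(h)=\sum_g\min_k\Pr\nolimits_k[\text{the classifier reads }g],$$

where $g$ runs over the transcripts of length $K$ that extend $h$. The error probability is at least $\min\{\pi_1,\pi_2\}R(\emptyset)$.

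Let $A(h)$ be the event that $\#\{1\le m\le n_j:T_m\le t_i\}=n_i$ for every $i\le j$. It depends only on $X_1,\dots,X_{n_j}$, and it implies $T_{n_j}\le t_j$. Put $a(h)=\min_k\Pr_k[A(h)]$, so $a(\emptyset)=1$. When $a(h)>0$, put

$$u(h)=\max\{t_j,x_0\},\qquad z(h)=\frac{T^\alpha R(h)}{c_0\,a(h)},\qquad y(h)=z(h)\,u(h)^\alpha.$$

Let $s_1\le\dots\le s_{K-j}$ be the remaining reading times if every later reading equals $n_j$, and let $s_0=t_j$. Suppose $x\ge\max\{s_{K-j},x_0\}$. On $A(h)\cap\{X_{n_j+1}>x\}$ the classifier reads $h$ followed by copies of $n_j$. Hence $R(h)\ge a(h)c_0x^{-\alpha}$, that is,

$$z(h)\ge(T/x)^\alpha.\tag{A.3}$$

Taking $x=T$ shows that $y(h)\ge z(h)\ge1$. Write $u=u(h)$. There are two cases.

*Case (i): $s_i\le4^iu$ for all $0\le i\le K-j$.* This always holds when $j=K$. Taking $x=4^{K-j}u$ in (A.3) gives

$$T^\alpha\le4^{\alpha(K-j)}y(h).\tag{A.4}$$

*Case (ii): otherwise.* Let $i\ge1$ be the first index with $s_i>4^iu$. Put $w=s_i$ and $v=4^{i-1}u$, so that $t_j\le s_{i-1}\le v<w/4$. For each integer $0\le l\le c_0(w/4)^\gamma/2$, let $h_l$ consist of $h$, then $i-1$ copies of $n_j$, then $n_j+1+l$. Consider the independent events

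$$A(h),\qquad\{v<X_{n_j+1}\le2v\},\qquad\{T_{n_j+1+l}-T_{n_j+1}\le w/4\}.$$

Together they give $T_{n_j+1}>s_{i-1}$ and $T_{n_j+1+l}\le3v+w/4\le w$, so they imply $A(h_l)$. By (A.1) and (A.2),

$$a(h_l)\ge a(h)\,c_0v^{-\alpha}/2.$$

There are at least $c_0(w/4)^\gamma/2$ values of $l$, and $\sum_lR(h_l)\le R(h)$. Therefore some $h'=h_l$ satisfies

$$z(h')\,w^\gamma\le4^{1+\gamma}c_0^{-2}\,4^{\alpha(i-1)}\,y(h).$$

Put $\lambda=\alpha/\gamma>1$. Since $u(h')=w$ and $z(h')\ge1$,

$$y(h')\le\big(z(h')\,w^\gamma\big)^\lambda\le D^i\,y(h)^\lambda,\tag{A.5}$$

where $D\ge4^\alpha$ depends only on $\alpha,\gamma,c_0$. The transcript $h'$ has length $j+i$.

Now put $b=D^{1/(\lambda-1)}$. Bernoulli's inequality gives $D^i\le b^{\lambda^i-1}$ for integers $i\ge0$, so (A.5) implies $b\,y(h')\le(b\,y(h))^{\lambda^i}$. Start from $\emptyset$ and apply Case (ii) repeatedly, until a transcript $h$ of some length $j$ falls in Case (i). Then $b\,y(h)\le(b\,y(\emptyset))^{\lambda^j}$, and (A.4) gives

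$$T^\alpha\le D^{K-j}y(h)\le(b\,y(h))^{\lambda^{K-j}}\le(b\,y(\emptyset))^{\lambda^K}.$$

Since $y(\emptyset)=x_0^\alpha T^\alpha R(\emptyset)/c_0$, we obtain $R(\emptyset)\ge c_0x_0^{-\alpha}b^{-1}T^{-\alpha+\alpha\lambda^{-K}}$. $\square$

By (2.1), condition (A.1) holds under A1 for all $\alpha>\rho_1$ and $0<\gamma<\min\{1,\rho_2\}$. Letting $\alpha$ and $\gamma$ tend to these limits proves (4.1). In the setting of Theorem 3, (A.1) holds with $\alpha=\rho$ and $\gamma=1$. This proves the lower bound in Theorem 3(a).

*Remark.* In the setting of Theorem 3, suppose $t_1\ge x_0$. Each one-term transcript $(l)$ with $l\le c_0t_1/2$ has $a\ge1/2$ and $z\ge1$. So the error is at least $c\,t_1T^{-\rho}$. With equal bins $t_1=T/K$, and an error of order $B(T)$ requires $K\ge cT$.

### Step 2: Tail inequalities

We use the usual Chernoff bound for the lower tail of a sum of positive variables:

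$$\Pr\nolimits_k[T_n\le\mu n]\le e^{-cn}\qquad\text{for fixed }\mu<\mu_k\le\infty.\tag{A.6}$$

Lemmas A and B are forms of the Fuk–Nagaev inequality [10], proved here for completeness. In them the IETs have survivor function $S$ and mean $\bar\mu$.

**Lemma A.** *Let $1<q\le2$ and $M=\mathbb EX_1^q<\infty$. For $x>0$ and $y\ge1$,*

$$\Pr\Big[\sum_{i\le n}\min\{X_i,y\}\ge n\bar\mu+x\Big]\le e^{Mn/y}\,y^{-(q-1)x/y}.$$

*Proof.* Put $\theta=(q-1)(\ln y)/y$. For $0\le u\le y$ we have $e^{\theta u}-1-\theta u\le(u/y)^2e^{\theta y}\le u^q/y$. Thus $\mathbb Ee^{\theta\min\{X_1,y\}}\le e^{\theta\bar\mu+M/y}$. Now apply Markov's inequality. $\square$

**Lemma B.** *Suppose either that $\alpha>1$, $S(x)=O(x^{-\alpha})$ and $\nu>\bar\mu$, or that $0<\alpha\le1$, $\mathbb EX_1^\alpha<\infty$ and $\nu=0$. Then $\Pr[T_n>\nu n+x]\le Cnx^{-\alpha}$ for all $n\ge0$ and $x>0$.*

*Proof.* Assume $n\ge1$. For $\alpha\le1$, use Markov's inequality and $T_n^\alpha\le\sum_{i\le n}X_i^\alpha$.

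For $\alpha>1$, fix $1<q<\min\{2,\alpha\}$. Put $x'=x+(\nu-\bar\mu)n$ and $y=(q-1)x'/\alpha$. If $y<1$, then $x$ is bounded and the claim holds for large $C$. Otherwise Lemma A bounds the probability by $nS(y)+e^{Mn/y}y^{-\alpha}$. Here $n/y$ is bounded and $y\ge cx$. $\square$

The next lemma accounts for all the ways in which long IETs can spoil every reading.

**Lemma C.** *Let $U_1,\dots,U_J$ be independent, with $\Pr[U_i>x]\le b_ix^{-\alpha}$ for all $x>0$. For positive $t_1,\dots,t_J$, put $F_j=\{\max_{i\le j}U_i>t_j\}$. Then*

$$\Pr[F_1\cap\dots\cap F_J]\le b_1t_J^{-\alpha}\prod_{j=2}^J\big(1+b_jt_{j-1}^{-\alpha}\big).$$

*Proof.* Put $v_0=1$, $v_j=\Pr[F_1\cap\dots\cap F_j]$ and $M_j=\sum_{i\le j}v_{i-1}b_i$. If $F_1,\dots,F_j$ occur, then for some $i\le j$ the independent events $F_1\cap\dots\cap F_{i-1}$ and $\{U_i>t_j\}$ both occur. Hence $v_j\le M_jt_j^{-\alpha}$. It follows that

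$$M_j=M_{j-1}+v_{j-1}b_j\le M_{j-1}(1+b_jt_{j-1}^{-\alpha}),\qquad j\ge2.$$

Since $M_1=b_1$, the claim follows. $\square$

### Step 3: A matching classifier for fixed $K$

Take a grid $t_1\le\dots\le t_J$ and integer thresholds $0=n_0\le n_1\le\dots\le n_J$. Call reading $j$ *fast* if $N_{t_j}\ge n_j$. Suppose Lemma B applies to class 1 with parameters $\alpha,\nu$. Suppose also that, for a fixed $\varepsilon\in(0,1/2)$,

$$\nu n_j\le(1-2\varepsilon)t_j\quad\text{for all }j.\tag{A.7}$$

Define

$$W_i=T_{n_i}-T_{n_{i-1}}-\nu(n_i-n_{i-1}),\qquad U_i=2^iW_i/\varepsilon.$$

Under class 1, the $U_i$ satisfy the hypothesis of Lemma C with $b_i=C2^{i\alpha}n_i$. If reading $j$ is not fast, then $T_{n_j}>t_j$. Since $\sum_i2^{-i}\le1$,

$$\text{reading }j\text{ is not fast}\ \Longrightarrow\ \sum_{i\le j}W_i>2\varepsilon t_j\ \Longrightarrow\ F_j.\tag{A.8}$$

**Result 2.** *If $\mu_1<\mu_2$ or $\mu_2=\infty$, fixed grids give $\underline E_K\ge\rho_1(1-r^K)$. In the setting of Theorem 3 they give $P_K(T)=O(T^{-\rho+\rho^{1-K}})$.*

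*Proof.* There is nothing to prove if $r=1$, so let $r<1$. With $\gamma<\alpha$ chosen below, take $J=K$ and

$$t_j=T^{(\gamma/\alpha)^{K-j}}.$$

Output class 1 if some reading is fast, and class 2 otherwise.

If $\rho_2\ge1$, then $\rho_1>1$ and $\mu_1<\mu_2$. Choose $\gamma=1<\alpha<\rho_1$ and $\mu_1<\nu<\mu<\mu_2$, and set $n_j=\lceil t_j/\mu\rceil$. By (A.6), $\Pr_2[j\text{ is fast}]\le e^{-ct_j}$.

If $\rho_2<1$, choose $\rho_2<\gamma<\alpha<\rho_1$ with $\gamma<1$, and any $\nu$ allowed by Lemma B. Set $n_j=\lceil t_j^\gamma\rceil$. Then

$$\Pr\nolimits_2[j\text{ is fast}]\le(1-S_2(t_j))^{n_j}\le\exp\big(-t_j^{\gamma-\rho_2+o(1)}\big).$$

In both cases the class 2 error decays faster than any power of $T$, and (A.7) holds for small $\varepsilon$ and large $T$. Also $n_j\asymp t_j^\gamma$, and $t_j^\gamma=t_{j-1}^\alpha$ for $j\ge2$. By (A.8) and Lemma C, the class 1 error is

$$O(t_1^\gamma T^{-\alpha})=O\big(T^{-\alpha(1-(\gamma/\alpha)^K)}\big).$$

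Let $\alpha\to\rho_1$ and $\gamma\to\min\{1,\rho_2\}$. In the setting of Theorem 3, Lemma B allows $\alpha=\rho$ itself. $\square$

This completes the proofs of Theorems 2 and 3(a).

### Step 4: A growing number of counts

**Result 3.** *Theorem 3(b) holds.*

*Proof.* Theorem 1 gives $B(T)\asymp T^{-\rho}$. Result 1 gives $T^\rho P_K(T)\ge c\exp(\rho^{1-K}\ln T)$ uniformly in $K$. This proves necessity.

For sufficiency, the first reading must come at a bounded time, when class 2 can be fast with constant probability. We therefore add one reading that can overrule early evidence.

*The grid.* Fix $\mu_1<\nu<\mu<\mu_2$, and $\varepsilon>0$ with $\nu/\mu<1-2\varepsilon$. By (A.6) there is $\kappa>0$ such that

$$\Pr\nolimits_2\big[N_t\ge\lceil t/\mu\rceil\big]\le e^{-(\rho+1)\kappa t},\qquad t>0.\tag{A.9}$$

Put $\eta=2^{-\rho}\rho^{-(\rho+1)}$. For a large constant $\tau$, define $\tau_1=\tau$ and $\tau_j=\eta^j\tau_{j-1}^\rho$. Then

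$$\rho^{1-j}\ln\tau_j=\ln\tau-\ln(1/\eta)\sum_{i=2}^ji\rho^{1-i}.$$

The series converges. So for large $\tau$ and all $j$,

$$\tfrac12\rho^{j-1}\ln\tau\le\ln\tau_j\le\rho^{j-1}\ln\tau,\qquad\tau_{j+1}\ge2\tau_j.\tag{A.10}$$

Let $T>\tau$, and let $J$ be the first index with $\tau_J\ge T$. By (A.10),

$$J\le\log_\rho\ln T+2-\log_\rho(\tfrac12\ln\tau).$$

For $j\le J$, put $t_j=\min\{\tau_j,T\}$ and $n_j=\lceil t_j/\mu\rceil$. Put $m_j=\lceil e^{\kappa t_j}\rceil$ for $j<J$, and $m_J=\infty$.

Now fix $\tau$ so large that (A.7) holds, that $n_j\le m_{j-1}$ for $j\ge2$, and that $J+1\le K(T)$ for all large $T$. The second requirement can be met because $t_j\le t_{j-1}^\rho$. Constants below may depend on $\tau$, but not on $i$ or $j$. With $\alpha=\rho$ and $b_j$ as in Step 3,

$$g_j:=b_jt_{j-1}^{-\rho}\le C\rho^{-(\rho+1)j},\qquad2\le j\le J.\tag{A.11}$$

In particular, $\prod_j(1+g_j)\le C$.

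*The classifier.* Read the process at $t_1,\dots,t_J$ and at $\varepsilon T$. Output class 1 if and only if one of the events

$$G_j=\{j\text{ is fast and }N_{\varepsilon T}<m_j\},\qquad j\le J,$$

occurs.

*Class 2 error.* Fix $\nu'>\mu_2$. Suppose first that $j<J$ and $t_j+\nu'm_j\le\varepsilon T/2$. On $G_j$ we have $T_{n_j}\le t_j$ and $T_{m_j}>\varepsilon T$. Hence

$$T_{n_j+m_j}-T_{n_j}>\nu'm_j+\varepsilon T/2.$$

This increment is independent of $T_{n_j}$. By (A.9) and Lemma B,

$$\Pr\nolimits_2[G_j]\le Ce^{-(\rho+1)\kappa t_j}m_jT^{-\rho}\le Ce^{-\kappa t_j}T^{-\rho}.$$

For every other $j$ we have $e^{\kappa t_j}\ge cT$, and (A.9) alone gives the same final bound. The sum over $j$ is $O(T^{-\rho})$.

*Class 1 error.* Split the error event according to the least $j$ with $N_{\varepsilon T}<m_j$. On part $j$, none of the readings $j,\dots,J$ is fast, so $F_j,\dots,F_J$ all occur. Part $1$ has probability $O(T^{-\rho})$ by Lemma C.

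On part $j\ge2$ we also have $T_{m_{j-1}}\le\varepsilon T$. Let $I_j=\{i\le J:n_i>m_{j-1}\}$. Every element of $I_j$ exceeds $j$. The $W_i$ with $i\notin I_j$ sum to at most $T_{m_{j-1}}\le\varepsilon T$, whereas $\sum_{i\le J}W_i>2\varepsilon T$ by (A.8). So $U_i>T$ for some $i\in I_j$. By independence, part $j$ has probability at most

$$\sum_{i\in I_j}\Pr\nolimits_1[F_j\cap\dots\cap F_{i-1}]\;b_iT^{-\rho}.$$

Apply Lemma C to the variables $\max_{l\le j}U_l,\,U_{j+1},\dots,U_{i-1}$. Since $b_1+\dots+b_j\le2b_j\le Ct_{j-1}^\rho$, it gives

$$\Pr\nolimits_1[F_j\cap\dots\cap F_{i-1}]\le Ct_{j-1}^\rho\,t_{i-1}^{-\rho}.$$

Thus part $j$ has probability at most $CT^{-\rho}t_{j-1}^\rho\sum_{i\in I_j}g_i$.

For $i\in I_j$, (A.10) gives $\kappa t_{j-1}\le\ln n_i\le C\rho^i$. Summing the geometric bound (A.11) therefore yields $\sum_{i\in I_j}g_i\le Ct_{j-1}^{-\rho-1}$. So part $j$ has probability at most $CT^{-\rho}/t_{j-1}$. By (A.10), the sum over $j$ is $O(T^{-\rho})$. $\square$

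### Step 5: A classifier for $\mu_1>\mu_2$

**Result 4.** *Under A1, if $\rho_1>\rho_2>1$ and $\mu_1>\mu_2$, then $\underline E_K\ge\rho_1-C/K$, with $C$ independent of $K$.*

*Proof.* Fix $\mu_2<\mu<\mu_1$ and $1<q<\min\{2,\rho_2\}$. Put $\theta=(1-\mu_2/\mu)/2$ and $D=2\rho_1/((q-1)\theta)$. For a fixed $J\ge1$ and $1\le j\le J$, set

$$a_j=\rho_1^{\,j-J},\qquad t_j=T^{a_j},\qquad n_j=\lceil t_j/\mu\rceil,\qquad m_j=\lceil D/a_j\rceil.$$

At level $j$, divide $(0,t_j]$ into $m_j$ equal bins. The level *passes* if none of these bins is empty and $N_{t_j}<n_j$. Output class 1 if and only if some level passes. Reading all the bin edges in time order takes at most $\sum_jm_j\le D'\rho_1^J$ counts, where $D'=(D+1)/(\rho_1-1)$.

*Class 2 error.* Suppose level $j$ passes, and put $y=2t_j/m_j$. Every IET completed by time $t_j$ is at most $y$, and so is the time from the last event to $t_j$. Since $N_{t_j}+1\le n_j$, for large $T$ we have

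$$\sum_{l\le n_j}\min\{X_l,y\}\ge t_j\ge n_j\mu_2+\theta t_j.$$

The ratio $n_j/y$ is bounded. By Lemma A, this event has class 2 probability $O(t_j^{-(q-1)\theta m_j/2})=O(T^{-\rho_1})$.

*Class 1 error.* By (A.6), $N_{t_j}<n_j$ for all $j$, except with a probability that decays faster than any power of $T$. In that case a failure at level $j$ means that a bin is empty, so $X_l>t_j/m_j\ge t_j/m_1$ for some $l\le n_j$.

Apply Lemma C with $U_i=m_1\max\{X_l:n_{i-1}<l\le n_i\}$, any $\alpha\in(1,\rho_1)$, and $b_i=O(t_i)$. Since $t_j=t_{j-1}^{\rho_1}$, all levels fail with probability

$$O\big(T^{\,a_1-\alpha+(J-1)(\rho_1-\alpha)}\big).$$

Letting $\alpha\to\rho_1$ shows that the classifier has exponent at least $\rho_1-\rho_1^{1-J}$.

Finally, take the largest $J\ge1$ with $D'\rho_1^J\le K$. Then $\rho_1^{1-J}\le\rho_1^2D'/K$. If there is no such $J$, the claim is trivial with $C=\rho_1^2D'$. $\square$

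### Step 6: Lower bounds for $\mu_1\ge\mu_2$

We use the standard device of giving the classifier side information, here the time of the first event after a reading. Let $Q_k^w$ be the class $k$ law of $(N_w,\,T_{N_w+1}-w)$.

We need two classical theorems for IETs that have a density and a finite mean $\bar\mu$.

- Blackwell's theorem [11, Section XI.1] states that $\sum_n\Pr[w-1<T_n\le w]\to1/\bar\mu$ as $w\to\infty$.
- If the variance $s^2$ is finite, the local limit theorem [12] states that, uniformly in $w$ as $n\to\infty$,
$$s\sqrt n\,\Pr[w-1<T_n\le w]-\varphi\Big(\frac{w-n\bar\mu}{s\sqrt n}\Big)\to0,$$
where $\varphi$ is the standard normal density.

**Lemma D.** *In the setting of Theorem 4(a), fix $d>\rho_2+1$. In that of Theorem 4(b), put $d=0$. There is $c>0$ such that, for every $w\ge0$, some measure $\Lambda$ of total mass at least $c$ satisfies*

$$\Lambda\le Q_1^w,\qquad(1+w)^{-d}\Lambda\le Q_2^w.$$

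*Proof.* By A2 there is $x_0>0$ such that both densities are bounded away from zero on bounded subsets of $[x_0,\infty)$. Put $I=[x_0,x_0+1]$. The density of $Q_k^w$ at $(n,y)$ is

$$\mathbb E_k\big[p_k(w+y-T_n)\,\mathbf 1\{T_n\le w\}\big].$$

For $w$ in any bounded range, a small multiple of Lebesgue measure on $\{0\}\times I$ therefore serves as $\Lambda$.

Now let $w$ be large, and put $f_k(n)=\Pr_k[w-1<T_n\le w]$. For $y\in I$, the density above is at least $cf_k(n)$.

In case (a), fix $\mu_2<\mu'<\mu<\mu_1$ and let $\mathcal N=\{n:1\le n\le w/\mu\}$. By (A.6), $\sum_{n>w/\mu}f_1(n)\to0$. So Blackwell's theorem gives $\sum_{n\in\mathcal N}f_1(n)\to1/\mu_1$.

For $n\in\mathcal N$, Markov's inequality gives $\Pr_2[T_{n-1}\le w\mu'/\mu]\ge1-\mu_2/\mu'$. On this event, $T_n\in(w-1,w]$ whenever $X_n$ falls in a certain unit interval within $[(1-\mu'/\mu)w-1,\,w]$. By A2, $p_2\ge w^{-d}$ there. Hence $f_2(n)\ge cw^{-d}\ge cw^{-d}f_1(n)$. Give $\Lambda$ the density $cf_1(n)$ on $\mathcal N\times I$, with $c$ small.

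In case (b), let $\mathcal N=\{n:|n-w/\mu_1|\le\sqrt w\}$. Both variances are finite and the means agree. So the local limit theorem gives $f_k(n)\ge c/\sqrt w$ on $\mathcal N$ for both classes. Give $\Lambda$ the density $c/\sqrt w$ on $\mathcal N\times I$, with $c$ small. $\square$

**Result 5.** *The upper bound on $\overline E_K$ in Theorem 4(a) holds, and so does Theorem 4(b).*

*Proof.* Fix $T$, and write $e_k$ for the class $k$ error of a classifier. For $b>0$, let $V_m(b)$ be the infimum of $e_1+be_2$ over $m$-count classifiers. Then

$$V_0(b)=\min\{1,b\},\qquad P_K(T)\ge\min\{\pi_1,\pi_2\}\,V_K(1).$$

Fix $H>0$ and put $\zeta=(1+H)^{-d}$. Consider an $m$-count classifier whose first reading is at time $w$.

Suppose first that $w\le H$. Condition on $(N_w,T_{N_w+1})=(n,w+y)$. Since $N_w+1$ is a stopping time, the process after $w+y$ is a fresh renewal process $N'$ of the same class. A later reading at time $t$ equals $n$ if $t<w+y$, and equals $n+1+N'_{t-w-y}$ otherwise.

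The classifier therefore acts on $N'$ as an $(m-1)$-count classifier, which depends on $(n,y)$ but not on the class. Call its errors $e_k(n,y)$. By Lemma D,

$$e_1+be_2\ge\int\big[e_1(n,y)+b\zeta\,e_2(n,y)\big]\,d\Lambda\ge c\,V_{m-1}(b\zeta).\tag{A.12}$$

In case (b), take $H=T$. Then $\zeta=1$ and (A.12) always applies, so $V_K(1)\ge c^K$. This proves Theorem 4(b).

In case (a) we must also treat $w>H$. For $0\le l\le H/(2\mu_1)$, Markov's inequality gives $\Pr_k[T_l\le H]\ge1/2$ for both classes. On $\{T_l\le H,\ X_{l+1}>T\}$, every reading equals $l$. Summing over these distinct transcripts gives

$$e_1+be_2\ge\frac H{4\mu_1}\min\{S_1(T),\,bS_2(T)\}.\tag{A.13}$$

So $V_m(b)$ is at least the smaller of the right sides of (A.12) and (A.13). Iterating $K$ times,

$$V_K(1)\ge c^K\min\big\{HS_1(T),\ H\zeta^KS_2(T),\ \zeta^K\big\}.$$

Take $H=T^\delta$ with $\delta=(\rho_1-\rho_2)/(dK+1)$. The three terms decay with exponents $\rho_1-\delta$, $\rho_1-2\delta$ and $\rho_1-\rho_2-\delta$. Thus $\overline E_K\le\rho_1-\delta$. Now let $d\downarrow\rho_2+1$. $\square$

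Results 4 and 5 together prove Theorem 4.
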